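# Divergence of Gaussian Belief Propagation on Large Anchored Grids: Separating the Pairwise Linear Gaussian Model from the Gaussian MRF

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian belief propagation (BP) is widely used to estimate node variables from noisy pairwise differences. On a finite network, one node with prior information guarantees convergence, and under suitable initialization the limit does not depend on the factorization. However, this says little about the accuracy of the iterates on a large network. In this paper, their mean squared error is determined, including its leading constant, on the $d$-dimensional lattice and torus with one anchor, for every $d\ge2$. With uninformative initial messages in the pairwise linear Gaussian model, the estimates are unbiased, but iterating makes them worse. Even next to the anchor, the error after $t$ iterations grows like $\sqrt t$ for $d\ge3$ and like $\sqrt t/\log^2t$ for $d=2$, although the optimal error is bounded. Consequently, Gaussian BP diverges almost surely on the infinite lattice. On a torus of side $L$, the error reaches order $L$ (order $L/\log^2L$ for $d=2$) and stays there for at least order $L^d$ iterations. The cause is that the messages concentrate their weight on the measurements along the coordinate axes through the anchor. In contrast, under the Gaussian Markov random field (MRF) factorization of the same model, the error stays bounded for bounded unknowns, and tends to the optimum when $d=2$.

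**Keywords:** Gaussian belief propagation, mean squared error, pairwise linear Gaussian model, pairwise factorization, non-backtracking walk

## 1. Introduction

Gaussian belief propagation (BP) computes the means of a Gaussian distribution by local message passing, and these means are exact whenever it converges on a finite graph (Weiss and Freeman, 2001). A prominent application is network synchronization, in which neighbors measure the differences of their offsets and a reference node, or anchor, fixes the common origin (Leng and Wu, 2011; Du and Wu, 2013).

The limit on a fixed network is well understood. For a Gaussian Markov random field (MRF), walk-summability is sufficient for convergence (Malioutov et al., 2006). There are also an exact criterion (Su and Wu, 2015), rate bounds (Zhang and Fu, 2019), and a description of the fixed points (Watanabe, 2026). Li and Wu (2019) placed the Gaussian MRF and the pairwise linear Gaussian model in one framework. For initial precisions above a threshold set by the factorization, they proved that the factorization affects neither convergence nor the limit, and that one anchor guarantees convergence in the linear model.

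On the statistical side, the optimal error is an effective resistance, and it is nearly attained using only nearby measurements (Barooah and Hespanha, 2008). When the nodes also have absolute measurements, a gradient method is nearly optimal after a number of steps independent of the network size (Rossi et al., 2017). The closest analysis of finitely many BP iterations is that of Rebeschini and Tatikonda (2019). For Laplacian systems with positive initial precisions, they expressed the error through random walks on the computation tree, and through non-backtracking walks on regular graphs. Such walks also appear in Moallemi and Van Roy (2006).

These results leave a basic question open: *is one anchor still enough when the network is large?* A node with no prior information naturally starts from uninformative messages, and in the linear model this choice makes every estimate unbiased. It lies below the threshold of Li and Wu (2019), who showed by an example without an anchor that it can leave the beliefs undefined. With an anchor that obstruction disappears, and one would expect a node near the anchor to obtain a good estimate quickly, whatever the size of the network.

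This paper shows that the expectation is false on grids. Theorem 1 gives one asymptotic formula that covers the growth of the error, its plateau, and its decay. It implies almost sure divergence on the infinite lattice (Corollary 2) and a long-lasting unbounded loss of efficiency on large tori (Corollary 3). Theorem 4 shows that uninformative messages in the MRF factorization behave differently. The random walk viewpoint is taken from the works above. The new ingredient is the analysis of the moving front at which the message precisions become positive.

**Notations:** The neighbors of node $v$ form the set $\mathcal B_v$, and $\Delta\phi(v)=\sum_{w\in\mathcal B_v}(\phi(w)-\phi(v))$. The Euclidean norm is $\|\cdot\|$, the unit coordinate vectors are $\mathbf e_j$, and $q=2d-1$. We write $f\sim g$ if $f/g\to1$. Positive constants $c,C$ may change from line to line, and do not depend on the iteration number or the network size.

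## 2. Anchored Model and Belief Propagation

We first describe the model and its two factorizations (Section 2.1), and then the message updates (Section 2.2).

### 2.1. The Anchored Model and Its Factorizations

Let $d\ge2$. The network is the torus $(\mathbb Z/L\mathbb Z)^d$, which has $N=L^d$ nodes, or the lattice $\mathbb Z^d$, for which we write $L=\infty$. Coordinates are taken in $(-L/2,L/2]$, so $|v|=\sum_j|v_j|$ is the distance from $v$ to the anchor $0$. The unknowns $x_v$ are deterministic, and the data are

$$z_{vw}=x_v-x_w+n_{vw}\quad(w\in\mathcal B_v),\qquad y=x_0+n_0 .$$

Here $n_{vw}=-n_{wv}$ is standard normal, $n_0$ is centered normal with precision $\zeta\in(0,\infty)$, and the noises of different measurements are independent. Put $\zeta_0=\zeta$ and $\zeta_v=0$ for $v\neq0$.

The factorization $\mathbb F_{\rm lin}$ has one factor for each measurement:

$$f_v(x_v)\propto e^{-\zeta_v(x_v-y)^2/2},\qquad f_{vw}(x_v,x_w)\propto e^{-(z_{vw}-x_v+x_w)^2/2}.$$

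The factorization $\mathbb F_{\rm mrf}$ keeps only $e^{x_vx_w}$ on each edge and moves all other terms to the nodes. These are $\mathbb F_4$ and $\mathbb F_3$ of Li and Wu (2019), respectively.

Let $a$ be the potential kernel of $\mathbb Z^d$, normalized by $a(0)=0$ and $\Delta a=\delta_0$. By Lawler and Limic (2010, Theorems 4.3.1 and 4.4.4),

$$a(v)=\begin{cases}\frac1{2\pi}\log\|v\|+c_2+O(\|v\|^{-2}),&d=2,\\ a(\infty)-c_d\|v\|^{2-d}+O(\|v\|^{-d}),&d\ge3,\end{cases}\tag{1}$$

with $c_d>0$. On the torus, define $a_L$ by $a_L(0)=0$ and $\Delta a_L=\delta_0-1/N$. The exact mean $\hat x^*_v$ is the least squares estimate. Its error variance is $1/\zeta$ plus the effective resistance between $v$ and $0$ (Barooah and Hespanha, 2008), namely $1/\zeta+2a_L(v)$. For fixed $v$, this tends to $1/\zeta+2a(v)$ as $L\to\infty$.

### 2.2. Gaussian Belief Propagation Under $\mathbb F_{\rm lin}$ and $\mathbb F_{\rm mrf}$

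We use synchronous scheduling. Under $\mathbb F_{\rm lin}$, the message from $v$ to $u$ is $\exp\{-\frac12\alpha_{v\to u}x_u^2+\beta_{v\to u}x_u\}$, and its parameters obey

$$S^{(s)}_{v\to u}=\zeta_v+\sum_{w\in\mathcal B_v\setminus u}\alpha^{(s)}_{w\to v},\qquad \alpha^{(s+1)}_{v\to u}=\frac{S^{(s)}_{v\to u}}{1+S^{(s)}_{v\to u}},\tag{2}$$

$$\beta^{(s+1)}_{v\to u}=\alpha^{(s+1)}_{v\to u}z_{uv}+\frac{\zeta_vy+\sum_{w\in\mathcal B_v\setminus u}\beta^{(s)}_{w\to v}}{1+S^{(s)}_{v\to u}}.\tag{3}$$

The belief of node $i$ at iteration $t$ has precision and mean

$$\nu_i^{(t)}=\zeta_i+\sum_{w\in\mathcal B_i}\alpha^{(t)}_{w\to i},\qquad \hat x_i^{(t)}=\Big(\zeta_iy+\sum_{w\in\mathcal B_i}\beta^{(t)}_{w\to i}\Big)\Big/\nu_i^{(t)} .$$

In each factorization we start from constant messages. A change of factorization only shifts the message parameters (Li and Wu, 2019, equations (34)–(35)). Hence both algorithms are given by (2)–(3), with the initial values

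$$\mathbb F_{\rm lin}:\ \alpha^{(0)}_{w\to v}=\beta^{(0)}_{w\to v}=0,\qquad\qquad \mathbb F_{\rm mrf}:\ \alpha^{(0)}_{w\to v}=1,\quad \beta^{(0)}_{w\to v}=z_{vw}.$$

Throughout, $d$, $\zeta$ and the node $i$ are fixed, and $\mathrm{MSE}_i(t)$ is the mean of $(\hat x^{(t)}_i-x_i)^2$ over the noise.

## 3. Error Analysis Under the Two Factorizations

Define

$$\ell=\min(\sqrt t,L),\qquad h(v)=\frac1\zeta+a(v),\qquad \bar h(r)=\begin{cases}\frac1{2\pi}\log r,&d=2,\\ 1/\zeta+a(\infty),&d\ge3,\end{cases}$$

and let $T=(2d-2)L^d\,\bar h(L)$, with $T=\infty$ on the lattice. For $v\in\mathbb R^d$, let $\operatorname{gap}(v)$ be the largest of $|v_1|,\dots,|v_d|$ minus the second largest.

**Theorem 1** ***(Error law under $\mathbb F_{\rm lin}$)*** *Under $\mathbb F_{\rm lin}$, the estimate $\hat x_i^{(t)}$ is defined and unbiased for all $t\ge|i|$. If $\ell\to\infty$ and $t/T$ stays bounded, then*

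$$\mathrm{MSE}_i(t)\sim\Big(\frac{h(i)}{\bar h(\ell)}\Big)^2e^{-2t/T}\,\frac{\mathbb E\min\{\operatorname{gap}(G),\operatorname{gap}(G')\}}{2d},\tag{4}$$

*where $G,G'$ are independent $\mathcal N(0,\frac t{d-1}\mathbf I_d)$ vectors, reduced modulo $L$ if $L<\infty$.*

**Proof** See Appendix E. ∎

The expectation in (4) has order $\ell$. It simplifies in the two main regimes.

**Corollary 2** ***(Growth and divergence)*** *Under $\mathbb F_{\rm lin}$, if $t\to\infty$ and $t/L^2\to0$, then*

$$\mathrm{MSE}_i(t)\sim C_d\Big(\frac{h(i)}{\bar h(\sqrt t)}\Big)^2\sqrt t,\qquad C_d=\frac1{2d\sqrt{d-1}}\int_0^\infty\mathbb P(\operatorname{gap}(Z_0)>r)^2\,dr,$$

*where $Z_0$ is standard normal in $\mathbb R^d$. On $\mathbb Z^d$, the belief variance decreases to a limit of at most $\frac{2d-1}{4d(d-1)}$, while $\limsup_{t}|\hat x_i^{(t)}|=\infty$ almost surely.*

**Corollary 3** ***(Plateau on finite networks)*** *Under $\mathbb F_{\rm lin}$, if $L\to\infty$, $t/L^2\to\infty$ and $t/T$ stays bounded, then*

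$$\mathrm{MSE}_i(t)\sim\Big(\frac{h(i)}{\bar h(L)}\Big)^2\frac{L}{4d(2d+1)}\,e^{-2t/T}.$$

**Proof** See Appendix E for both corollaries. ∎

A neighbor of the anchor can attain error $1+1/\zeta$ from $y$ and one edge measurement. Gaussian BP thus loses an unbounded factor against its own first iterate, while reporting a decreasing variance. This is compatible with convergence on each fixed torus, since the decay takes place on the scale $T$.

The other factorization behaves differently.

**Theorem 4** ***(Bounded error under $\mathbb F_{\rm mrf}$)*** *Suppose that $|x_v|\le x_{\max}$ for all $v$. Under $\mathbb F_{\rm mrf}$, for finite $L$ and all sufficiently large $\ell$, the root mean square of $\hat x_i^{(t)}-\hat x_i^*$ is at most*

$$C\big(\bar h(\ell)^{-1/2}+x_{\max}\,\bar h(\ell)^{-1}\big).$$

*Consequently, on tori and on the lattice, $\mathrm{MSE}_i(t)$ stays bounded as $\ell\to\infty$. For $d=2$, it tends to the optimal value $1/\zeta+2a(i)$.*

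**Proof** See Appendix E. ∎

Hence, on $\mathbb Z^2$ with bounded unknowns, Gaussian BP from constant messages is asymptotically optimal under one factorization and divergent under the other. The price of $\mathbb F_{\rm mrf}$ is a bias that scales with the unknowns.

## 4. Origin of the Error

This section states three lemmas from which the theorems follow. The estimate $\hat x_i^{(t)}$ uses only data within distance $t+1$ of $i$. For large $t$ we may therefore replace the lattice by the torus of side $t^2$, and we assume from now on that $L<\infty$ and that $\ell$ is large. Write $\bar h=\bar h(\ell)$ and $K=\lceil\log^2\ell\rceil$.

Under $\mathbb F_{\rm lin}$ we assume that $t/T$ is bounded, which gives $t\le\ell^{d+1}$. It suffices to work along subsequences on which $t/L^2\to\lambda\in[0,\infty]$. Then $G/\ell$ converges in law to a vector $Z$, which is Gaussian if $\lambda=0$, wrapped Gaussian if $0<\lambda<\infty$, and uniform on $[-\frac12,\frac12]^d$ if $\lambda=\infty$. In each case $Z$ has a density that is invariant under signed permutations of the coordinates.

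Define a random walk that traces the messages backward from $X_0=i$. At time $k\le t$, let $v=X_k$, $u=X_{k-1}$ and $S_k=S^{(t-k)}_{v\to u}$. The walk

$$\text{stops with probability }\zeta_v/S_k,\qquad\text{and moves to }w\in\mathcal B_v\setminus u\text{ with probability }\alpha^{(t-k)}_{w\to v}/S_k.$$

At $k=0$ no neighbor is excluded, and $S_0=\nu_i^{(t)}$. The walk is *alive* at time $k$ if it has not stopped before $k$. Its law does not depend on the data. Below, $\mathbb P$ and $\mathbb E$ never average over the noise.

Under $\mathbb F_{\rm lin}$ we have $\alpha^{(0)}=0$, so the walk must stop at the anchor by time $t$. Call $t-k-|X_k|$ its *slack*. Let $\tau$ be the first time at which it is alive with slack at most $K$, or $\tau=t+1$ if there is no such time. Under $\mathbb F_{\rm mrf}$, put $\tau=t+1$ and $1/S_{t+1}=0$. In both cases, let $A$ be the event that the walk is alive at $\tau$, and put $Y=X_\tau$ on $A$.

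Orient each edge once, and let $n$ be the vector of edge noises. On $A$, let $\Phi$ be the vector of net crossings of the edges after time $\tau$.

**Lemma 5** ***(Error decomposition)*** *Under $\mathbb F_{\rm lin}$,*

$$\hat x_i^{(t)}-x_i=\mathbb P(A)\,\big\langle n,\mathbb E[\Phi\mid A]\big\rangle+\varrho,$$

*where $\varrho$ is a centered Gaussian variable with variance at most $C\bar h$. Under $\mathbb F_{\rm mrf}$, $\hat x_i^{(t)}=\hat x_i^*-\mathbb E[\hat x_Y^*;A]$.*

**Proof** See Appendix B. ∎

**Lemma 6** ***(Outward journey)*** *Under either factorization, $\mathbb P(A)\le C/\bar h$. Under $\mathbb F_{\rm lin}$,*

$$\mathbb P(A)\sim\frac{h(i)}{\bar h}\,e^{-t/T},\qquad \mathbb E\big[|Y|^2\mid A\big]\le C\ell^2,$$

*and, conditionally on $A$, $Y/\ell$ converges in law to $Z$.*

**Proof** See Appendix C. ∎

For a node $v$, consider the half-axis in the direction of its coordinate of largest modulus. Let $\psi(v)$ be the unit flow along this half-axis from distance $\operatorname{gap}(v)$ to the anchor.

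**Lemma 7** ***(Return along an axis)*** *Under $\mathbb F_{\rm lin}$, $\big\|\mathbb E[\Phi-\psi(Y)\mid A]\big\|=o(\sqrt\ell)$.*

**Proof** See Appendix D. ∎

These lemmas have a simple meaning. The walk diffuses until it has just enough time left to reach the anchor. It then shrinks all its large coordinates at the same speed, until only one remains, and finishes along an axis. Thus a positive fraction of the returning weight passes through each of order $\ell$ particular edges, and their noise is not averaged out. The belief variance misses this because BP treats repeated copies of an axis measurement as independent.

## 5. Application to Distributed Clock Synchronization

In the clock synchronization example of Li and Wu (2019), the links have precision $16$ and the better reference node has precision $100$, which gives $\zeta=6.25$ in our units. Take this reference as the only anchor on a three-dimensional torus, and let $i$ be one of its neighbors. Then $a(i)=1/6$ and $a(\infty)\approx0.2527$.

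For large $L$, the optimal error is about $0.49$, and the limiting belief variance is at most $5/24$. By Corollary 3, the actual error on the plateau is asymptotically about $0.0075L$, or $L/66$ times the optimum. It decays on the scale $T\approx1.65L^3$. The small constant indicates that the effect concerns large networks.

In the plane, $\operatorname{gap}(Z_0)$ is distributed as $\sqrt2$ times the minimum of two independent half-normal variables. Hence $C_2\approx0.0927$, and Corollary 2 gives an error of about $14.6\,h(i)^2\sqrt t/\log^2t$. All these figures evaluate the asymptotic formulas and are not simulations.

## 6. Conclusions

The mean squared error of synchronous Gaussian BP was determined on large grids with one anchor. From uninformative messages in the pairwise linear Gaussian model, it grows without bound, although the optimal error and the belief variance are bounded. In the MRF factorization it stays bounded for bounded unknowns. The choice of factorization, or equivalently of initial messages, is therefore decisive on large networks. The proofs use equal noise variances and the geometry of the grid. Irregular networks and asynchronous schedules remain open.

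## Appendix A. Preliminary Estimates

### A.1. Message precisions

A *state* is a triple $(u,v,s)$ with $u\in\mathcal B_v$ and $0\le s\le t$. It is located at $v$, has precision $S=S^{(s)}_{v\to u}$, and has slack $s-|v|$. It is *live* if $S>0$. Its children are $(v,w,s-1)$ for $w\in\mathcal B_v\setminus u$. By (2), a live child with precision $S'$ contributes to $S$ a term $\alpha$ with

$$1/\alpha=1+1/S'.\tag{5}$$

The walk visits only live states. A step is *inward* if it decreases $|\cdot|$.

Consider $\mathbb F_{\rm lin}$. By induction on $s$, a state is live exactly when some non-backtracking path of length at most $s$ leads from $v$ to $0$ without first stepping to $u$. In that case (5) gives

$$1/S\le s+1/\zeta.\tag{6}$$

So live states have nonnegative slack. Conversely, a state with nonnegative slack is live if $v=0$ or if $v$ has an inward neighbor other than $u$. In the remaining case $v$ lies on an axis, and a sideways step produces an admissible path of length $|v|+2$. Hence every state with slack at least $2$ is live.

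The slack of a child is smaller by at most $2$. If all $q$ children are live, then (5) gives $1/S\le q^{-1}(1+\max1/S')$. Therefore

$$1/S\le\frac1{q-1}+q^{-m}(t+1/\zeta)\qquad\text{if the slack is at least }2m+2.\tag{7}$$

In the other direction, $\alpha^{(s)}_{w\to v}\le1-1/q+q^{-|w|-1}$. This is trivial for $w=0$. For other $w$ it follows by induction on $s$, because $S\le q-1+\delta$ with $\delta\geq 0$ implies $S/(1+S)\le1-1/q+\delta/q^2$. Combining the two bounds,

$$\alpha^{(t-k)}_{w\to X_k}=1-\frac1q+O\big(q^{-|X_k|}+tq^{-K/2}\big)\qquad(k\le\tau).\tag{8}$$

The term $tq^{-K/2}$ decays faster than any power of $\ell$.

Under $\mathbb F_{\rm mrf}$, induction gives $1-1/q\le\alpha\le1$ at all times. Together with (7), this shows under either factorization that $1/S_k\le C$ for $k\le\tau$. It also shows that before $\tau$, every allowed move, and stopping when at $0$, has probability at least $c$.

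### A.2. A martingale identity

Let $g_{vw}=-g_{wv}$ be any function on the edges, let $b\in\mathbb R$, and put $\operatorname{div}(v)=\sum_{w\in\mathcal B_v}g_{vw}+\zeta_vb$. Set $M_0=0$. While the walk is alive, set

$$M_k=\sum_{r<k}g_{X_rX_{r+1}}+\frac{g_{X_{k-1}X_k}}{S_k}.$$

After it has stopped, let $M_k$ be $b$ plus the sum of $g$ along the whole walk. If the walk is alive at $k<\tau$, then

$$\mathbb E[M_{k+1}-M_k\mid X_0,\dots,X_k]=\operatorname{div}(X_k)/S_k.\tag{9}$$

Indeed, let $v=X_k$ and $u=X_{k-1}$. All allowed moves have positive probability, so by (5) the move to $w$ contributes $(\alpha/S_k)\,g_{vw}(1+1/S')=g_{vw}/S_k$. Stopping contributes $\zeta_vb/S_k$. Removing the old last term contributes $g_{vu}/S_k$. At $k=0$ there is no old term and no excluded neighbor.

Identity (9) is a martingale form of the computation tree argument of Weiss and Freeman (2001).

### A.3. The potential on the torus

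We claim that

$$|a_L(v)-a(v)|\le C|v|L^{1-d}.\tag{10}$$

Let $\chi$ be smooth, equal to $1$ on $[-\frac18,\frac18]^d$ and supported in $[-\frac14,\frac14]^d$. Let $\bar a=\frac1{2\pi}\log L$ if $d=2$, and $\bar a=a(\infty)$ otherwise. On the torus, put $\tilde a(v)=\bar a+\chi(v/L)(a(v)-\bar a)$.

Where $|v|$ has order $L$, (1) shows that $a-\bar a=O(L^{2-d})$ and that differences of $a$ across edges are $O(L^{1-d})$. Hence $|\tilde a(v)-a(v)|\le C|v|L^{1-d}$ and $\Delta\tilde a=\delta_0+O(L^{-d})$. The function $\phi=a_L-\tilde a$ therefore satisfies $\phi(0)=0$ and $|\Delta\phi|\le CL^{-d}$.

Run continuous-time walks with generator $\Delta$ from $v$ and from $0$. In each coordinate, let them move independently until they agree, and together afterwards. By gambler's ruin, they meet in expected time at most $|v|L$. Dynkin's formula gives $|\phi(v)|\le C|v|L^{1-d}$, which proves (10).

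Put $h_L=1/\zeta+a_L$. The walk of Section 4 can only reach nodes with $|v|\le C\ell^2$. By (1) and (10), $h_L(i)\to h(i)$, and

$$0<h_L\le C\bar h\ \text{ on reachable nodes},\qquad h_L(v)\sim\bar h\ \text{ uniformly for }\frac{\ell}{\log^2\ell}-1\le|v|\le d\ell.\tag{11}$$

## Appendix B. Proof of Lemma 5

By (3) and induction, $\beta=0$ whenever $\alpha=0$. Otherwise,

$$\frac{\beta^{(s+1)}_{v\to u}}{\alpha^{(s+1)}_{v\to u}}=z_{uv}+\frac{\zeta_vy+\sum_{w\in\mathcal B_v\setminus u}\beta^{(s)}_{w\to v}}{S^{(s)}_{v\to u}}.$$

Iterating shows that $\hat x_i^{(t)}$ is the expectation of the sum of $z$ along the walk, with $y$ added if the walk stops. Let $\Xi$ be the corresponding sum of noises. The unknowns telescope, so

$$\hat x_i^{(t)}-x_i=\mathbb E\,\Xi\ \text{ under }\mathbb F_{\rm lin},\qquad \hat x_i^{(t)}-x_i=\mathbb E\,\Xi-\mathbb E[x_Y;A]\ \text{ under }\mathbb F_{\rm mrf}.\tag{12}$$

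Let $\varepsilon_v=\hat x_v^*-x_v$. Apply (9) with $g_{vw}=n_{vw}+\varepsilon_w-\varepsilon_v$ and $b=n_0-\varepsilon_0$. The normal equations of least squares say that $\operatorname{div}\equiv0$, so $\mathbb EM_\tau=0$. Outside $A$, we have $\Xi=M_\tau+\varepsilon_i$.

Under $\mathbb F_{\rm mrf}$, we have $\Xi=M_\tau+\varepsilon_i-\varepsilon_Y$ on $A$, and the claim follows from (12). Under $\mathbb F_{\rm lin}$, we have on $A$

$$\Xi=M_\tau+\varepsilon_i+\langle n,\Phi\rangle+n_0-\varepsilon_Y-g_{X_{\tau-1}Y}/S_\tau .$$

Hence the decomposition holds with $\varrho=\varepsilon_i+\mathbb E[n_0-\varepsilon_Y-g_{X_{\tau-1}Y}/S_\tau;A]$. By (11), $\varepsilon_v$ has variance at most $2h_L(v)\le C\bar h$ at every reachable node. Minkowski's inequality now bounds the variance of $\varrho$ by $C\bar h$.

## Appendix C. Proof of Lemma 6

Put $R=\ell/\log^2\ell$ and $W=\lceil\ell^2/\log\ell\rceil$. Let $\pi_k$ be the probability of being alive at time $k$.

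**Step 1: leaving the anchor.** Let $\sigma_k$ be the first time from $k$ onward at which the walk is no longer alive or is at distance at least $R$ from $0$, capped at $k+W$. Let $F_k$ be the event that it is alive at $\sigma_k$ with $|X_{\sigma_k}|\ge R$. Let $D_k$ be the event that it is alive and at distance less than $R$ throughout $[k,k+W]$.

We use $k=0$ in all cases, and also $k\le t-L^2$ when $\lambda=\infty$. For these $k$, the time $\tau$ is not reached by $\sigma_k$. All estimates below are uniform in such $k$.

Apply (9) coordinatewise, with $g_{vw}$ the unit vector from $v$ to $w$ and $b=0$. This gives a vector martingale $U_k$ with bounded increments, which stays within $C$ of the total displacement of the walk. While the walk is alive, the increments have conditional variance at least $c$. Indeed, two different moves each have probability at least $c$, and lead to values at least $1$ apart. Since $\|U_{\sigma_k}-U_k\|\le CR$, optional stopping and Markov's inequality give

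$$\mathbb E[\sigma_k-k]\le CR^2,\qquad \mathbb P(D_k)\le CR^2/W=o(1/\bar h).\tag{13}$$

Next apply (9) with $g_{vw}=h_L(w)-h_L(v)$ and $b=-1/\zeta$, so that $\operatorname{div}\equiv-1/N$. The process $H_k=h_L(i)+M_k$ vanishes after the walk stops. While the walk is alive and $k\geq 1$, it equals $h_L(X_k)+(h_L(X_k)-h_L(X_{k-1}))/S_k$. Its mean $f_k=\mathbb EH_k$ satisfies

$$f_k=h_L(i)-\frac1N\sum_{r<k}\mathbb E[1/S_r;\ \text{alive at }r].\tag{14}$$

By (11), $H_{\sigma_k}\sim\bar h$ on $F_k$ and $|H_{\sigma_k}|\le C\bar h$ on $D_k$. Elsewhere it is zero. By (13), the expected drift between $k$ and $\sigma_k$ is $O(R^2/N)=o(1)$. Since $f_k\le h_L(i)\le C$, it follows that

$$\bar h\,\mathbb P(F_k)=f_k+o(1).\tag{15}$$

In particular, $\mathbb P(F_0)\sim h(i)/\bar h$. Both $\mathbb P(A)$ and $\pi_W$ are at most $\mathbb P(F_0)+\mathbb P(D_0)\le C/\bar h$. This proves the first assertion. The remaining steps concern $\mathbb F_{\rm lin}$.

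**Step 2: free motion.** Fix $B<\infty$. On $F_k$, start a uniform non-backtracking walk $X'$ from the position and direction at $\sigma_k$. Lift it to $\mathbb Z^d$ and run it for $B\ell^2$ steps.

Its increments $\xi_r$ form a finite ergodic Markov chain with $\mathbb E[\xi_{r+1}\mid\xi_r]=\xi_r/q$. It therefore satisfies the functional central limit theorem with covariance $\frac{q+1}{d(q-1)}\mathbf I_d=\frac1{d-1}\mathbf I_d$ per step (see also Fitzner and van der Hofstad, 2013).

We claim that $X'$ comes within distance $K$ of $L\mathbb Z^d$ with probability $o(1)$. Given $\epsilon>0$, choose $D$ such that its displacement stays below $D\ell$ with probability at least $1-\epsilon$. Since $L\ge\ell$, only boundedly many points of $L\mathbb Z^d$ lie within $2D\ell$ of the start. Translate one of them to $0$.

By the calculation for (9), with $\alpha\equiv1-1/q$, the process

$$J_r=a(X'_r)+\frac{a(X'_r)-a(X'_{r-1})}{q-1}$$

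is a martingale while $X'$ avoids $0$. Stop it when $|X'_r|\le K$ or $|X'_r|>3D\ell$. The initial distance is at least $R$, and we use (1).

- If $d=2$, then $J$ starts above $\frac1{2\pi}\log\ell-C\log\log\ell$ and never exceeds $\frac1{2\pi}\log\ell+C$. It is at most $C\log\log\ell$ at the inner boundary. That boundary is therefore hit with probability $O(\log\log\ell/\log\ell)$.
- If $d\ge3$, then $a(\infty)-J_r$ is positive and of order $|X'_r|^{2-d}$. The inner boundary is hit with probability $O((K/R)^{d-2})$.

This proves the claim. By (8), before $\tau$ and at distance more than $K$ from the anchor, the transition laws of the two walks differ by $O(tq^{-K/2})$. They can therefore be coupled to agree, with probability $1-o(1)$, for $B\ell^2$ steps or until $\tau$, whichever comes first. This holds uniformly in the starting state.

**Step 3: the case $\lambda<\infty$.** Here $t\le C\ell^2$ and $t/T\to0$. Step 2 gives $\mathbb P(A\mid F_0)\to1$, and $A\setminus F_0\subset D_0$. Thus $\mathbb P(A)\sim h(i)/\bar h$.

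We have $\sigma_0=o(t)$, and $\tau=t-|Y|-K+O(1)$ on $A$. By the coupling and the functional limit theorem, conditionally on $A$, $\tau/t\to1$ in probability and $Y/\ell\to Z$ in law.

The expected number of steps before $\tau$ is at most $\mathbb E\sigma_0+(t+1)\mathbb P(F_0\cup D_0)\le C\ell^2/\bar h$. Hence $\mathbb E\|U_\tau\|^2\le C\ell^2/\bar h$. Since $|Y|\le C+C\|U_\tau\|$ on $A$, the second moment bound follows.

**Step 4: the case $\lambda=\infty$.** Here $\ell=L$, so the second moment bound is trivial. For $W\le k\le t-L^2$, we have

$$\mathbb P(F_k)\le\pi_k\le\mathbb P(F_{k-W})+\mathbb P(D_{k-W}),\qquad f_{k-W}-f_k=O(W/N)=o(1).$$

Together with (13) and (15), these give

$$\bar h\,\pi_k=f_k+o(1).\tag{16}$$

Fix $m$. From any state within distance $m$ of the anchor, the walk stops within $m+3$ steps with probability at least $c^{m+3}$. So the expected number of such visits up to time $t-L^2$ is bounded in terms of $m$. At all other times $r\ge1$, (8) gives $1/S_r=1/(q-1)+O(q^{-m})+o(1)$. Moreover, $\sum_{r<k}\pi_r\le W+Ct/\bar h=O(N)$.

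Insert these estimates and (16) in (14), and then let $m\to\infty$. The terms with $r<W$ contribute $o(1)$, and $T=(q-1)N\bar h$. We obtain

$$f_k=h(i)-\frac1T\sum_{r<k}f_r+o(1).$$

Since $k=O(T)$, the discrete Gronwall inequality gives $f_k=h(i)e^{-k/T}+o(1)$.

Now take $k=t-BL^2$ for a fixed integer $B\ge1$. Step 2 gives $\mathbb P(A\mid F_k)\to1$. By (15) and (16), $\mathbb P(A\setminus F_k)\le\pi_k-\mathbb P(F_k)=o(1/\bar h)$. Since $L^2/T\to0$, this proves the formula for $\mathbb P(A)$.

On $A\cap F_k$ we have $\tau-\sigma_k\sim BL^2$. Given the past at $\sigma_k$, the subsequent displacement divided by $L$ is therefore asymptotically $\mathcal N(0,\frac B{d-1}\mathbf I_d)$. As $B\to\infty$, this law modulo $1$ tends to the uniform law, uniformly over translations. Since $B$ is arbitrary, $Y/L\to Z$ in law.

## Appendix D. Proof of Lemma 7

All probabilities in this appendix are conditional on $A$.

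After $\tau$, every step that is not inward reduces the slack, so there are at most $K$ such steps. The remaining path has at most $|Y|+K$ steps and uses at least $|Y|$ distinct edges. Hence at most $K$ steps repeat an edge, and

$$\|\Phi\|\le\sqrt{|Y|+K}+K.$$

Also $\|\psi(Y)\|\le\sqrt{|Y|}$. By Lemma 6 and the Cauchy–Schwarz inequality, any event of probability $o(1)$ contributes $o(\sqrt\ell)$ to the norm in Lemma 7. Such events may be discarded.

Since $Z$ has a density, we may assume that $|Y|\le\ell\log\ell$, and that the numbers $0,|Y_1|,\dots,|Y_d|,L/2$ are pairwise at least $\ell^{0.9}$ apart. In Steps 1–3 we fix such a $Y$ and relabel the coordinates so that $Y_1>\dots>Y_d>0$.

**Step 1: large coordinates are treated equally.** Suppose that after $\tau$ the walk is at $v$, with $v_j,v_{j'}>3K$ for some $j\ne j'$, and that its last step was inward. We show that the probabilities of the steps $-\mathbf e_j$ and $-\mathbf e_{j'}$ differ by $O((3/4)^K)$.

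Within distance $3K$ of $v$, coordinates $j$ and $j'$ are positive and no coordinate reaches $\pm L/2$. Every node there has two inward neighbors, so a state there is live exactly when its slack is nonnegative.

A live state entered by an inward step has two live children entered by inward steps. By (5), it satisfies $1/S\le\frac12(1+\max1/S')$, where the maximum is over these two children. Iterating $K$ times and using (6) gives

$$1/S\le1+2^{-K}(t+1/\zeta)\le2$$

for such states within distance $2K$ of $v$. Every live state within distance $K$ has a child of this kind, and thus satisfies $1/3\le S\le q$.

Consider the reflection that fixes $v$ and exchanges the directions $\mathbf e_j$ and $\mathbf e_{j'}$. It preserves $|\cdot|$ in this region, so it preserves liveness. Let $1+\delta_m$ be the largest ratio between the precisions of a live state within distance $m$ of $v$ and of its mirror image. Then $\delta_K\le3q$.

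If $\tilde S\le(1+\delta)S$ with $\delta\ge0$, then

$$\frac{\tilde S/(1+\tilde S)}{S/(1+S)}=\frac{1+1/S}{1+1/\tilde S}\le1+\frac{\delta}{1+\tilde S}.$$

Summing over live children gives $\delta_m\le\frac34\delta_{m+1}$ for $m<K$. Hence $\delta_1=O((3/4)^K)$. The two steps in question lead to mirror-image states, which proves the claim.

**Step 2: the gap is preserved.** Write $X_{k,j}$ for coordinate $j$ of $X_k$. Let $\theta_j$ be the first time after $\tau$ at which this coordinate is at most $3K$.

Consider $X_{k,j}-X_{k,j'}$ up to time $\min(\theta_j,\theta_{j'})$. The first step, the steps that are not inward, and the steps immediately after those change it by at most $2K+1$ in total. By Step 1, the contribution of all other steps is a martingale with bounded increments, plus a total drift of $o(1)$. There are at most $2\ell\log\ell$ steps.

By Doob's inequality, with probability $1-o(1)$, every such difference stays within $\ell^{3/4}$ of its initial value. Assume this. Then $\theta_d<\dots<\theta_2<\theta_1$. After $\theta_j$, coordinate $j$ has modulus at most $4K$. It follows that

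$$|\operatorname{gap}(X_k)-\operatorname{gap}(Y)|\le2\ell^{3/4}\qquad(\tau\le k\le\theta_2).\tag{17}$$

At time $\theta_2$, the first coordinate is $m_1=\operatorname{gap}(Y)+O(\ell^{3/4})$, and all others have modulus at most $4K$. Split $\Phi=\Phi'+\Phi''$ into the crossings before and after $\theta_2$.

**Step 3: the walk follows the axis.** Call a step *forward* if it is $-\mathbf e_1$ from a node with positive first coordinate. Every other inward step decreases $\sum_{j\ge2}|v_j|+\max(-v_1,0)$. This quantity is at most $4(d-1)K$ at $\theta_2$, and increases only at steps that are not inward. So at most $4dK$ steps after $\theta_2$ are not forward, and the forward steps form at most $4dK+1$ runs.

Suppose that a forward step has just brought the walk to a node $v$ off the first axis. For $0\le r\le v_1$, let $I_r$ be the probability that the next $r$ steps are forward. Let $P_r$ be the precision of the state then reached, and put $V_r=I_r/P_r$. We have $I_{r+1}=V_rP_{r+1}/(1+P_{r+1})$, that is,

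$$V_r=I_{r+1}+V_{r+1}.$$

Each of these states has a live child reached by an inward step toward the axis. By (5) and (6), that child contributes at least $\kappa=(2\ell\log\ell+1/\zeta)^{-1}$ to $P_r$. Hence, for $r<m\le v_1$,

$$I_r-I_{r+1}\ge\kappa V_r\ge\kappa(m-r)I_m.$$

Summing over $r$ gives $I_m\le(1+\kappa m^2/2)^{-1}$. So a forward run off the axis has expected length at most $C\kappa^{-1/2}$.

By the strong Markov property, the expected number of forward steps off the axis after $\theta_2$ is at most $CK\sqrt{\ell\log\ell}$. With probability $1-o(1)$, this number is at most $\ell^{3/4}$. Assume this too.

For each $r=1,\dots,m_1$, the walk makes a forward step from first coordinate $r$ to $r-1$. All but $\ell^{3/4}$ of these steps lie on the axis, and there are at most $m_1+8dK$ steps after $\theta_2$. Thus $\|\Phi''-\psi(Y)\|_1=O(\ell^{3/4})$. Each entry of this vector has modulus at most $K+2$, so

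$$\|\Phi''-\psi(Y)\|^2=O(K\ell^{3/4})=o(\ell).\tag{18}$$

**Step 4: the earlier crossings average out.** Let $\Omega$ be the event that all the assumptions above hold, so $\mathbb P(\Omega)\to1$. Remove from $\Phi'$ the at most $K$ repeated traversals, and call the result $\Phi^\circ$. Its entries lie in $\{0,\pm1\}$.

By (17), an edge at a node $v$ can be in the support of $\Phi^\circ$ on $\Omega$ only if $|\operatorname{gap}(Y)-\operatorname{gap}(v)|\le2\ell^{3/4}$. This has probability $o(1)$ uniformly in $v$, because $\operatorname{gap}(Y)/\ell$ converges to a law without atoms. Therefore

$$\|\mathbb E[\Phi^\circ;\Omega]\|^2\le\|\mathbb E[\Phi^\circ;\Omega]\|_\infty\,\|\mathbb E[\Phi^\circ;\Omega]\|_1\le o(1)\cdot\mathbb E[|Y|+K]=o(\ell).$$

Together with (18) and $\|\Phi'-\Phi^\circ\|\le K$, this proves the lemma.

## Appendix E. Proofs of the Theorems and Corollaries

**Theorem 1.** A shortest path from $i$ to $0$ shows that $\nu_i^{(t)}>0$ for $t\ge|i|$. Formula (12) holds for all such $t$, and gives unbiasedness.

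Let $Y,Y'$ be independent with the conditional law of $Y$ given $A$. Then

$$\|\mathbb E[\psi(Y)\mid A]\|^2=\mathbb E\langle\psi(Y),\psi(Y')\rangle .$$

The inner product equals $\min\{\operatorname{gap}(Y),\operatorname{gap}(Y')\}$ if the two half-axes coincide, and is zero otherwise. By symmetry, the half-axis of $Z$ is uniform over $2d$ choices and independent of $\operatorname{gap}(Z)$. Lemma 6 supplies both convergence in law and uniform integrability. Hence, with $Z'$ an independent copy of $Z$,

$$\frac1\ell\,\|\mathbb E[\psi(Y)\mid A]\|^2\to\frac1{2d}\,\mathbb E\min\{\operatorname{gap}(Z),\operatorname{gap}(Z')\}>0.$$

By Lemma 7, the same limit holds with $\Phi$ in place of $\psi(Y)$. It is also the limit of the last fraction in (4) divided by $\ell$.

The first term in Lemma 5 has variance $\mathbb P(A)^2\|\mathbb E[\Phi\mid A]\|^2$. By Lemma 6, this is asymptotic to the right side of (4), which is at least $c\ell/\log^2\ell$. The remainder $\varrho$ has variance $O(\log\ell)$, so it is negligible by the triangle inequality. This proves (4).

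**Corollary 2.** When $t/L^2\to0$, we have $t/T\to0$ and $Z=Z_0/\sqrt{d-1}$ in law. This gives the formula.

The recursion (2) is monotone and starts at zero, so $\nu_i^{(t)}$ is nondecreasing. By (7), its limit is at least $2d(1-1/q)=4d(d-1)/(2d-1)$.

On $\mathbb Z^d$, the variable $\hat x_i^{(t)}$ is Gaussian with variance tending to infinity. For each $m$, the probability that $|\hat x_i^{(t)}|\le m$ therefore tends to zero. Hence the sequence is bounded with probability zero.

**Corollary 3.** Here $Z$ is uniform on $[-\frac12,\frac12]^d$. So $2\operatorname{gap}(Z)$ is a spacing of $d$ uniform points in $[0,1]$, and exceeds $r$ with probability $(1-r)^d$. Therefore

$$\mathbb E\min\{\operatorname{gap}(Z),\operatorname{gap}(Z')\}=\frac12\int_0^1(1-r)^{2d}\,dr=\frac1{2(2d+1)},$$

and the formula follows from (4).

**Theorem 4.** By (11), the root mean square of $\hat x_v^*$ is at most $x_{\max}+C\sqrt{\bar h}$ at every reachable node. Lemma 5, Minkowski's inequality and $\mathbb P(A)\le C/\bar h$ give the stated bound. The remaining assertions follow because the error variance of $\hat x_i^*$ tends to $1/\zeta+2a(i)$ by (10), and because $\bar h\to\infty$ when $d=2$.
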